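# The Price of an Unknown Low-Rank Missing Mechanism

Claude

*Autonomous unpublished manuscript*

## Abstract

Inverse probability weighting is attractive in matrix completion because it estimates averages over all entries, such as the risk of a candidate completion, without a model for those entries. We study how accurately such averages can be estimated when the observation probabilities are unknown and follow a logistic model of rank $k$. The $n\times n$ target matrix is bounded but otherwise arbitrary, and about $d$ entries are observed per row. With known probabilities the error is of order $(nd)^{-1/2}$. We show that with unknown probabilities the minimax error is $k/d$, up to logarithmic factors, for all $2\le k\le d$. For sparse sampling and incoherent mechanisms of rank up to about $d^{1/4}$, we determine the exact order, which is $k/(d\log^2k)$. Both upper bounds are attained in polynomial time. We also show that, for estimating the risk uniformly over a max-norm ball, the unknown mechanism starts to cost accuracy at rank about $\sqrt d$.

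**Keywords:** Inverse probability weighting; Low-rank; Minimax rate; Missing; Weak factors.

## 1 Introduction

In recommender systems and other applications of matrix completion, the observed entries are not representative of the matrix. Averages over them are biased, and so is the empirical risk used to fit and compare completions. Weighting by inverse observation probabilities removes this bias whatever the entries are (Schnabel et al., 2016), but the probabilities are seldom known.

Mao, Wong and Chen (2018) proposed to model the logits of these probabilities by a hidden low-rank matrix, which can be learned from the missing pattern. A central concern of their paper is the effect of estimating the weights. By analogy with parametric missing data problems, they expected estimated weights to do no worse than the true ones (their Section 5.3).

Later work has not determined this effect. Ma and Chen (2019) bounded the error of the weighted risk of a fixed completion by $O(n^{-1/4})$, under dense sampling and a nuclear-norm condition on the logits. Wang et al. (2021) removed the need for known weights, but for a target of bounded max norm. Chen et al. (2026) model both the target and the mechanism as low-rank. Abadie et al. (2024) gave a doubly robust estimator of column averages under dense sampling. Their bound involves the product of the errors for the probabilities and for the target, and the second error need not vanish for an arbitrary target.

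This paper asks what the low-rank mechanism delivers by itself, with no structure on the target. There are three findings.

(i) The minimax error for an average is $k/d$ up to logarithmic factors, and is of exactly this order if $k$ is bounded or the sampling is dense. No incoherence or factor strength is needed. Under the assumptions of Ma and Chen, the same estimator improves their $n^{-1/4}$ to $n^{-1/2}$.

(ii) The rate $k/d$, which is the number of parameters per observation, can be beaten. For sparse sampling and incoherent mechanisms the minimax error is of exact order $k/(d\log^2k)$, over a polynomial range of ranks.

(iii) For a single average, an unknown mechanism of rank two already multiplies the error by $(n/d)^{1/2}$. For the risk function over a max-norm ball, there is no loss until $k$ is about $\sqrt d$.

Several ingredients have precedents. The first estimator is an augmented weighting estimator (Robins, Rotnitzky and Zhao, 1994). It is closest to that of Wang and Shah (2024), who treat sparse propensity models with observed covariates. Armstrong, Weidner and Zeleneev (2022) use the duality of the nuclear and operator norms to control weak factors in an outcome model.

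The second estimator is a higher-order correction in the sense of Robins et al. (2008), related to the cycle statistics of Kong and Valiant (2017). Cancelling bias by complex noise goes back to Stefanski (1989). Logarithmic gains from approximation theory, with lower bounds by moment matching, appear in Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011). The priors below also borrow the square interpolation nodes of Špalek (2008) and the small-range distributions of Zhandry (2012).

## 2 Model and Method

### 2.1 General Setup

Let $Y\in[-1,1]^{n\times n}$ be fixed and unknown. The entry $y_e$, $e=(i,j)$, is observed if $w_e=1$. The indicators $W=(w_e)$ are independent Bernoulli variables with means $\Theta=(\theta_e)$, where
$$\theta_e=f(m_e),\qquad f(m)=e^m/(1+e^m),\qquad M=(m_e).$$
The parameter of interest is
$$\tau=n^{-2}\sum_e y_e .$$
Replacing $y_e$ by a bounded loss gives the risk of any fixed completion. Bounded additive noise independent of $W$ is covered by conditioning on it.

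Fix $\kappa\ge2$, and let $p=p_n$ satisfy $\kappa p\le1-1/\kappa$. The probabilities will lie in $[p,\kappa p]$. Put
$$d=np,\qquad \lambda=(n/p)^{1/2},\qquad \mathcal I=f^{-1}([p,\kappa p]).$$
Throughout, $d\ge2\log n$ and $n$ is sufficiently large. Constants $c,C,C_0,\dots$ depend only on $\kappa$.

Write $J$ for the matrix of ones and $\langle A,B\rangle=\sum a_eb_e$. The product $\circ$, powers $A^{\circ j}$ and quotients of matrices are entrywise. The operator, nuclear, Frobenius and entrywise maximum norms are $\|\cdot\|$, $\|\cdot\|_*$, $\|\cdot\|_F$ and $\|\cdot\|_\infty$. The max norm $\|A\|_{\max}$ is the minimum, over factorizations $A=UV^{\rm T}$, of the product of the largest row norms of $U$ and $V$. It satisfies
$$\|A\|_\infty\le\|A\|_{\max},\qquad \|A\circ B\|_*\le\|A\|_{\max}\|B\|_*,\qquad \|A\|_*\le n\|A\|_{\max}.\tag{2.1}$$

### 2.2 Weighting with an Estimated Mechanism

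A rank-$k$ matrix $M$ can be estimated with mean squared error $k/d$. For plug-in weights, the Cauchy–Schwarz inequality then bounds the bias by $(k/d)^{1/2}$. To do better one would like to impute $Y$. An arbitrary matrix cannot be estimated in Frobenius norm, but it can be estimated in operator norm. This suffices, because the error in $M$ has small nuclear norm.

A bias of up to $1/d$ per factor remains. It can come from factors too weak to be located, so a better fit of $M$ cannot remove it. Their combined effect can nevertheless be partly estimated, and this is the source of the factor $\log^2k$.

Both steps use sample splitting. Assign each observed entry independently and uniformly to one of three folds, so that $W=W_1+W_2+W_3$. Put $S=J-W_1-W_2$. Given $(W_1,W_2)$, the entries of $W_3$ are independent Bernoulli variables with means $s_e\pi_e$, where
$$\pi_e=\theta_e/(3-2\theta_e)=f(m_e-\log3).\tag{2.2}$$

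## 3 Estimation of $\Theta$

### 3.1 Regularized Likelihood Estimation

As in Davenport et al. (2014) and Mao, Wong and Chen (2018), we start from a nuclear-norm regularized fit. For a large constant $C_0$, let
$$\widehat M=\mathop{\arg\min}_{M'\in\mathcal I^{n\times n}}\ \sum_e\{\log(1+e^{m'_e})-3w_{1,e}m'_e\}+2C_0\sqrt d\,\|M'\|_*.\tag{3.1}$$

### 3.2 Re-estimation

The sharper estimator needs a low-rank fit that is accurate in max norm. Given a rank bound $k$ and an incoherence bound $\mu$, put $\beta=(\mu k/n)^{1/2}$ and $T=\sqrt k\,\lambda$. Let $\bar f$ equal $f$ on $\mathcal I$ and continue along its tangent lines outside $\mathcal I$, so that $cp\le\bar f'\le Cp$.

1. For each row $i$, compute (3.1) with that row deleted. Let $P$ project onto the top $k$ right singular vectors of the result. Set $x_j=3w_{1,ij}$ if $P_{jj}\le p$, and $x_j=p$ otherwise. Estimate row $i$ by the vector $v$ in the range of $P$ that solves $P\{\bar f(v)-x\}=0$. Estimate the columns in the same way.

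2. For a large constant $C_1$, find $M'$ with $\|M'-\widehat M\|_F\le C_1T$ whose rows and columns are all within Euclidean distance $C_1\beta T$ of these estimates.

3. Obtain $\widetilde M$ from $M'$ by keeping the singular values that exceed $\lambda$.

Steps 1 and 2 are convex problems. If Step 2 is infeasible, set $\widetilde M=\widehat M$.

## 4 Estimation of $\tau$

### 4.1 Balancing in Operator Norm

Let $M^\dagger$ be $\widehat M$ or $\widetilde M$, and put $\widehat\pi_e=f(m^\dagger_e-\log3)$. The second fold gives the imputation
$$B=\mathop{\arg\min}_{\|B'\|_\infty\le\kappa^2}\big\|(J-\widehat\Pi)\circ(S\circ B'-W_2\circ Y/\widehat\Pi)\big\|.\tag{4.1}$$
The third fold corrects it:
$$\check Y=(J-S)\circ Y+S\circ B+W_3\circ(Y-B)/\widehat\Pi,\qquad \check\tau=n^{-2}\langle\check Y,J\rangle.\tag{4.2}$$

### 4.2 The Sine Correction

Take $M^\dagger=\widetilde M$ and form the residual matrices
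$$X=\lambda^{-1}(W_3/\widehat\Pi-S),\qquad Z=\lambda^{-1}W_3\circ(Y-B)/\widehat\Pi.$$
For a complex matrix $A$, let $A^\sharp=\begin{pmatrix}0&A\\A^{\rm T}&0\end{pmatrix}$, with no conjugation. With $L=\max(1,c_1\log k)$ for a small constant $c_1$, define
$$F(X,Z)=\frac1{2L^2}\operatorname{tr}\{\sin(LX^\sharp)\sin(LZ^\sharp)\},$$
where $\sin$ is the matrix sine.

Let $\zeta$ have independent entries $2e^{\mathrm i\varphi}$, where $\varphi$ has density $(1+\cos\varphi)/(2\pi)$ on $[-\pi,\pi]$. Then
$$\mathsf E\zeta_e=1,\qquad \mathsf E\zeta_e^j=0\quad(j\ge2).\tag{4.3}$$
With $n^2$ independent copies $\zeta^{(b)}$, the corrected estimator is
$$\widehat\tau=\check\tau+\frac1{dn^2}\sum_{b=1}^{n^2}\operatorname{Re}F(\zeta^{(b)}\circ X,\ \zeta^{(b)}\circ Z).\tag{4.4}$$
Final estimates of $\tau$ are truncated to $[-1,1]$.

To see the idea, let $\bar X,\bar Z$ be the means of $X,Z$ given the first two folds. The leading bias of $\check\tau$ is $\langle\bar X,\bar Z\rangle/d$. The multipliers delete the quadratic term of $F$ and make the rest nearly unbiased. The bias after correction is therefore about $F(\bar X,\bar Z)/d$. Since $\bar X$ is close to rank $O(k)$ and sines are bounded, this is $O\{k/(dL^2)\}$.

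## 5 Theoretical Properties

All proofs are in the supplementary material.

### 5.1 Probabilities of Observation

**C1.** $p\le\theta_e\le\kappa p$ for all $e$.

**C2.** $\operatorname{rank}(M)\le k$.

**C3.** The projections $P_U,P_V$ onto the column and row spaces of $M$ have diagonal entries at most $\mu k/n$, where $\mu\ge\log^3n$.

None of these conditions bounds the nonzero singular values $\sigma_l(M)$ from below. Define the effective rank
$$k_*=\sum_l\min\{1,\sigma_l(M)/\lambda\}\le\operatorname{rank}(M).$$

**Lemma 1.** *Under C1, with probability at least $1-n^{-5}$,*
$$\|M-\widehat M\|_F^2+\lambda\|M-\widehat M\|_*\le Ck_*\lambda^2.$$

**Lemma 2.** *Assume C1–C3 and $\mu k\le n/2$. With probability at least $1-n^{-5}$,*
$$\operatorname{rank}(\widetilde M)\le Ck,\qquad\|M-\widetilde M\|_F^2\le Ck\lambda^2,\qquad\|M-\widetilde M\|_{\max}\le C\mu k^2/\sqrt d.$$

### 5.2 Average of the Target Matrix

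Let $\mathfrak R_k=\inf_{\tau'}\sup\mathsf E|\tau'-\tau|$. The infimum is over all estimators, and the supremum is over all $Y\in[-1,1]^{n\times n}$ and all mechanisms satisfying C1–C2. Define $\mathfrak R_{k,\mu}\le\mathfrak R_k$ in the same way under C1–C3.

**Theorem 1.** *Under C1, the estimator (4.2) with $M^\dagger=\widehat M$ satisfies $\mathsf E|\check\tau-\tau|\le C(1+k_*)/d$ for every $Y$. In particular, $\mathfrak R_k\le Ck/d$.*

This estimator does not use $k$. In the setting of Ma and Chen (2019), $p\asymp1$ and $\|M\|_*=O(n)$, so that $k_*=O(\sqrt n)$ and the error is $O(n^{-1/2})$.

If $W$ is a treatment assignment with probabilities bounded away from 0 and 1, the theorem applies to both arms. It then estimates the average treatment effect with error $O(k/n)$, for arbitrary bounded potential outcomes.

**Theorem 2.** *There is a constant $p_0>0$ such that the following hold for $2\le k\le d$.*

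*(a) $\mathfrak R_k\ge k/(6n)$.*

*(b) If $p\le p_0$ and $k\le\min(p^{-1/2},d/\log n)$, then $\mathfrak R_{k,\mu}\ge ck/(d\log^2k)$.*

*(c) $\mathfrak R_k\ge cd^{-1}\max(1,k/\log^5n)$.*

Thus $\mathfrak R_k\asymp k/d$ when $k$ is bounded or $p\asymp1$, and this holds up to logarithms in general. The main result is that the logarithm in part (b) belongs to the true rate.

**Theorem 3.** *Suppose that $d\le\sqrt n$, $k\ge2$ and $\mu k^2\log^2n\le\sqrt d$. Then*
$$\mathfrak R_{k,\mu}\asymp\frac{k}{d\log^2k},$$
*and the estimator (4.4) attains this rate.*

### 5.3 Comparison with Known Probabilities

If $\Theta$ is known, $n^{-2}\sum w_ey_e/\theta_e$ has error at most $(nd)^{-1/2}$. Theorem 2 shows that no estimator matches this uniformly over rank-two mechanisms when $p\to0$. For example, at $d=\sqrt n$ the two rates are $n^{-3/4}$ and $n^{-1/2}$.

For fitting a completion, the relevant error is uniform over the candidates. Define
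$$\mathcal D(Y',Y)=n^{-2}\sup_{\|H\|_{\max}\le1}|\langle Y'-Y,H\rangle|.$$
If $\widehat A$ minimizes $\|A-\check Y\|_F$ over $\|A\|_{\max}\le a$, expanding the squares gives
$$n^{-2}\|\widehat A-Y\|_F^2\le\min_{\|A\|_{\max}\le a}n^{-2}\|A-Y\|_F^2+4a\,\mathcal D(\check Y,Y).$$

**Theorem 4.** *Let $2\le k\le d$. Under C1–C2, the minimax risk for the loss $\mathcal D$ lies between*
$$c\Big(\frac1{\sqrt d}+\frac k{d\log^5n}\Big)\qquad\text{and}\qquad C\Big(\frac1{\sqrt d}+\frac kd\Big).$$
*The upper bound is attained by $\check Y$ with $M^\dagger=\widehat M$. If $\Theta$ is known, the minimax risk is of order $d^{-1/2}$.*

For this loss, an estimated mechanism gives the same rate as the true one when $k\le\sqrt d$, and a slower rate when $k\gg\sqrt d\log^5n$.

## 6 Concluding Remarks

A low-rank missing mechanism is enough to correct selection bias in an arbitrary matrix. The price is about $1/d$ per hidden factor, and a higher-order correction can lower it to $1/(d\log^2k)$.

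Outside the range of Theorem 3 and the two cases noted after Theorem 2, a logarithmic gap between the bounds remains. The constants depend on $\kappa$, so diverging heterogeneity is not covered. The results concern averages and risks of arbitrary matrices. They make no claim about the Frobenius error of the particular estimator of Mao, Wong and Chen for a low-rank target.

## Supplementary Material

We use the following consequence of Bandeira and van Handel (2016, Corollary 3.12 and Remark 3.13). If a real $n\times n$ matrix $A$ has independent centered entries with $|a_e|\le b$ and $\mathsf Ea_e^2\le v$, then
$$\Pr(\|A\|\ge C\sqrt{nv}+t)\le2n\exp\{-t^2/(Cb^2)\}.\tag{S.1}$$
In particular, if $b\le C$ and $v\le Cp$, then $\|A\|\le C'\sqrt d=C'p\lambda$ with probability at least $1-n^{-10}$.

### S1 Proof of Lemma 1

Work on the event $\|3W_1-\Theta\|\le\Lambda:=C_0\sqrt d$, and put $\Delta=M-\widehat M$. Since $f'\ge p/\kappa$ on $\mathcal I$, optimality gives
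$$cp\|\Delta\|_F^2\le\Lambda\|\Delta\|_*+2\Lambda(\|M\|_*-\|\widehat M\|_*).$$

Let $M_r$, of rank $r$, be the part of $M$ with singular values above $\lambda$, and let $t=\|M-M_r\|_*$. Then $k_*=r+t/\lambda$. Let $\Delta''$ be $\Delta$ projected on both sides onto the orthogonal complements of the singular spaces of $M_r$, and put $\Delta'=\Delta-\Delta''$. We have $\|\Delta'\|_*\le\sqrt{2r}\|\Delta\|_F$ and $\|M_r-\Delta''\|_*=\|M_r\|_*+\|\Delta''\|_*$. Hence
$$\|M\|_*-\|\widehat M\|_*\le2t+2\|\Delta'\|_*-\|\Delta\|_*.$$
It follows that
$$cp\|\Delta\|_F^2+\Lambda\|\Delta\|_*\le4\Lambda(t+\sqrt{2r}\|\Delta\|_F).$$
Divide by $p$, use $\Lambda/p=C_0\lambda$, and absorb the last term by Young's inequality. ∎

### S2 Proof of Lemma 2

Work on the event of S1. On it, Lemma 1 also holds with any one row or column deleted.

**Rows and columns.** Fix a row $m_i$ of $M$, and let $M_{-i}$ consist of the other rows. Lemma 1 and the Eckart–Young theorem give $\|M_{-i}(I-P)\|_F\le CT$. From $M=P_UM$,
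$$\{1-(P_U)_{ii}\}m_i=\sum_{l\ne i}(P_U)_{il}m_l,\qquad\text{where}\quad\sum_l(P_U)_{il}^2=(P_U)_{ii}\le\beta^2\le\tfrac12.$$
Therefore $\|(I-P)m_i\|\le C\beta T$.

The projection $P$ is independent of row $i$ of $W_1$. At most $k/p$ indices have $P_{jj}>p$, and they contribute at most $C\sqrt{kp}$ to $\|P\{x-f(m_i)\}\|$. For the other indices, work in an orthonormal basis of the range of $P$. Each of the $k$ coordinates is a sum of independent centered terms of size at most $3\sqrt p$, with total variance at most $Cp$. By Bernstein's inequality, with probability at least $1-n^{-8}$,
$$\|P\{x-f(m_i)\}\|\le C\sqrt{kp}\log n\le Cp\beta T.$$
The bounds on $\bar f'$ now give
$$cp\|v-Pm_i\|\le\|P\{\bar f(Pm_i)-x\}\|\le Cp\beta T.$$
Thus $\|v-m_i\|\le C\beta T$.

By a union bound over rows and columns, $M$ is feasible in Step 2. So $N=M'-M$ has $\|N\|_F\le CT$, and its rows and columns have norm at most $C\beta T$. By C3, the same bound holds for the rows of $(I-P_U)N$ and the columns of $N(I-P_V)$.

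**Truncation.** Write $\widetilde M=\widetilde U\widetilde\Sigma\widetilde V^{\rm T}$ and $R=M'-\widetilde M$, so that $\|R\|\le\lambda$. Since $\sum_{l>k}\sigma_l(M')^2\le\|N\|_F^2$, we have $\operatorname{rank}(\widetilde M)\le Ck$ and $\|R\|_F^2\le Ck\lambda^2$. This proves the first two claims.

The identity $M'=M'P_V+N(I-P_V)$ yields
$$\widetilde V^{\rm T}=\widetilde V^{\rm T}P_V+\widetilde\Sigma^{-1}\widetilde U^{\rm T}N(I-P_V),\qquad R=RP_V+(I-\widetilde U\widetilde U^{\rm T})N(I-P_V).$$
So the columns of $\widetilde V^{\rm T}$ have norm at most $C\beta\sqrt k$, and those of $R$ at most $C\beta T$. Finally,
$$\widetilde M-M=\{(I-P_U)N\}\{\widetilde V\widetilde V^{\rm T}\}+P_U(N-R).$$
These two factorizations give $\|\widetilde M-M\|_{\max}\le C\beta^2T\sqrt k=C\mu k^2/\sqrt d$. ∎

### S3 Proof of Theorem 1

Let $\Delta=M-M^\dagger$ and $\rho_e=\pi_e/\widehat\pi_e$. Here $|\Delta_e|\le2\log\kappa$, so $\rho_e\le\kappa^2$ and
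$$\rho_e-1=(1-\pi_e)(e^{\Delta_e}-1)=(1-\widehat\pi_e)\Delta_e+O(\Delta_e^2).\tag{S.2}$$

The matrix $B'=\rho\circ Y$ is feasible in (4.1). At this point the matrix inside the norm has entries
$$(1-\widehat\pi_e)y_e(s_e\pi_e-w_{2,e})/\widehat\pi_e.$$
Given $W_1$, these are independent, bounded by $C/p$, and of variance at most $C/p$. They are centered because $\mathsf E(s_e\pi_e\mid W_1)=\mathsf E(w_{3,e}\mid W_1)=\mathsf E(w_{2,e}\mid W_1)$. By (S.1) and the optimality of $B$, with probability at least $1-n^{-10}$,
$$G:=(J-\widehat\Pi)\circ S\circ(\rho\circ Y-B)\quad\text{satisfies}\quad\|G\|\le C\lambda.\tag{S.3}$$

Let $D=\mathsf E(\check Y\mid W_1,W_2)-Y$. By (2.2) and (S.2),
$$D_e=s_e(\rho_e-1)(y_e-b_e)=\Delta_eG_e+O(\Delta_e^2).$$
By (2.1) and Lemma 1, every matrix $H$ satisfies
$$|\langle D,H\rangle|\le\|H\|_{\max}\big(\|\Delta\|_*\|G\|+C\|\Delta\|_F^2\big)\le Ck_*\lambda^2\|H\|_{\max}.\tag{S.4}$$

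Take $H=J$ and note that $\lambda^2/n^2=1/d$. The conditional bias of $\check\tau$ is at most $Ck_*/d$. Its conditional standard deviation is at most $C/(n\sqrt p)\le C/d$. The exceptional events contribute $O(n^{-5})$. ∎

### S4 Proof of Theorem 2

In each part we put a prior on $(M,Y)$. Let $\mathsf P_+$ be the resulting law, and let $\mathsf P_-$ be the law with $Y$ replaced by $-Y$.

For (a), set $(\theta_e,y_e)=(p,0)$ outside the first $k-1$ rows. Within those rows let $(\theta_e,y_e)$ be, independently, $(p,1)$ with probability $2/3$ and $(2p,-1)$ otherwise. Then $\operatorname{rank}(M)\le k$. Each sign is observed with probability $2p/3$, so the data have the same law under $\mathsf P_\pm$. As $\mathsf E_\pm\tau=\pm(k-1)/(3n)$, part (a) follows.

For (b) and (c), put $\ell=\lceil\log k\rceil$ and $\epsilon^2=c_0/d$, where $c_0$ is a small constant.

**Step 1: two distributions of types.** For distinct nodes $t_1,\dots,t_\ell$, let $\omega_a=\prod_{b\ne a}t_b/(t_b-t_a)$. By Lagrange interpolation, $\sum_a\omega_aq(t_a)=q(0)$ for every polynomial $q$ of degree less than $\ell$. If $t_a$ is proportional to $a^2$, then
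$$|\omega_a|=\frac{2(\ell!)^2}{(\ell-a)!(\ell+a)!}\le2.$$
A *type* is a triple $(t,r,\sigma)=(t_a,r_a,\operatorname{sign}\omega_a)$ with a random index $a$.

*Design I, for (b).* Take $t_a=a^2/\ell^2$ and $r_a=1$. Draw $a$ with probability proportional to $|\omega_a|/t_a$. Then
$$\mathsf E(\sigma t^j)=0\quad(2\le j\le\ell),\qquad\mathsf E(\sigma rt)\ge1/(4\ell^2).$$
Put $K=k-1$ and $\alpha=-\log\cosh\epsilon$.

*Design II, for (c).* Take $r_a=\lceil8\ell^4/a^2\rceil$ and $t_a=1/r_a$, so that $\omega_a=\prod_{b\ne a}r_a/(r_a-r_b)$. Rounding changes each numerator by a relative amount at most $1/(8\ell^2)$, and each denominator by at most $1/(16\ell)$. Hence $|\omega_a|\le3$. Draw $a$ with probability proportional to $|\omega_a|$. Then
$$\mathsf E(\sigma t^j)=0\quad(1\le j<\ell),\qquad\mathsf E(\sigma rt)\ge1/(3\ell).$$
Put $K=\lfloor\min\{(k-1)/(8\ell^4),\,d/\log n\}\rfloor$ and $\alpha=0$.

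**Step 2: the prior.** A *layer* $\Xi=(\xi_{ij})$ is generated as follows. Draw a type. Give each row an independent label $g(i)\in\{0,1,\dots,r\}$, each nonzero label having probability $t$. With independent uniform signs $u_i$ and $v_{gj}$, put $\xi_{ij}=u_iv_{g(i)j}$ if $g(i)\ne0$, and $\xi_{ij}=0$ otherwise.

Take $K$ independent layers, let $f(m_0)=\sqrt2\,p$, and define
$$M=m_0J+\sum_{l=1}^K(\epsilon\Xi_l+\alpha\Xi_l^{\circ2}),\qquad h=p\epsilon\sum_{l=1}^K\sigma_l\Xi_l.$$
Each $\Xi_l$ has rank at most its value of $r$, and each $\Xi_l^{\circ2}$ is constant along rows. So $\operatorname{rank}(M)\le k$.

Replace $(M,h)$ by $(m_0J,0)$ unless $\|M-m_0J\|_\infty\le1/3$ and $\|h\|_\infty\le p/2$. Since $\log f$ is 1-Lipschitz, C1 then holds. Finally, draw $y_e=\pm1$ independently with means $h_e/\theta_e$. The observation $w_ey_e$ equals $\pm1$ with probabilities $(\theta_e\pm h_e)/2$. Passing to $\mathsf P_-$ amounts to reversing every $\sigma_l$.

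Since $K\epsilon^2\le c_0/\log n$, Hoeffding's inequality gives $\|M-m_0J\|_\infty\le1/4$ and $\|h\|_\infty\le p/4$ with probability $1-O(n^{-5})$. This remains true with one layer omitted and any fixed set of signs reversed. On that event, adding the omitted layer cannot trigger the replacement.

**Step 3: the two laws of the data are close.** Reverse the signs one layer at a time. In each step, condition on the other layers, on the event just described. Define a reference law $Q_e$ for the observation at $e$. In Design I it is the law with the current layer omitted. In Design II it is the average of the two laws with $\xi_e=\pm1$. Each of the three outcomes has $Q_e$-probability at least $cp$.

In Design II the observation has $Q_e$-density
$$1+\xi_e(\phi_e+\sigma\psi_e).\tag{S.5}$$
Here $\phi_e,\psi_e$ are centered under $Q_e$, do not depend on the current layer, and satisfy $\mathsf E_{Q_e}(\phi_e\pm\psi_e)^2\le C_2p\epsilon^2=C_2c_0/n$.

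In Design I, a row with $g(i)\ne0$ has its odds multiplied by $1\pm\tanh\epsilon$. The average of the two resulting values of $\theta_e$ differs from the reference value by $O(p^2\epsilon^2)$. Removing this discrepancy gives (S.5) again. By Pinsker's inequality, the removal changes the law of the data by at most $C(n^2p^3\epsilon^4)^{1/2}=Cc_0\sqrt p$ in total variation. As $K\sqrt p\le1$, the total over all layers is at most $Cc_0$.

Under (S.5), reversing $\sigma$ changes the mixture density, relative to $Q=\bigotimes Q_e$, by
$$\sum_{H}\mathsf E\Big(\sigma\prod_{e\in H}\xi_e\Big)\Big\{\prod_{e\in H}(\phi_e+\psi_e)-\prod_{e\in H}(\phi_e-\psi_e)\Big\},\tag{S.6}$$
up to sign. The sum is over nonempty sets $H$ of entries, and its terms are orthogonal in $L^2(Q)$.

A term vanishes unless $H$ is *even*, meaning that it meets every row and column an even number of times. Suppose an even $H$ meets $j$ rows, so that $2\le j\le|H|$. Given the type, the mean of $\prod_H\xi_e$ is $t^j$ in Design I. In Design II it is a sum of terms $t^jr(r-1)\cdots(r-b+1)$, one for each partition of those rows into $b$ classes that each meet every column evenly. Every class has at least two rows, so $b<j$. Since $r=1/t$, the sum is a polynomial in $t$ of degree less than $j$ with no constant term. By Step 1, all terms with $|H|\le\ell$ vanish in both designs.

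For independent uniform signs $u_i,v_j$,
$$\sum_{H\text{ even}}(2n)^{-|H|}\le\mathsf E\prod_{i,j}\Big(1+\frac{u_iv_j}{2n}\Big)\le\mathsf E\exp\Big(\frac{\sum u_i\sum v_j}{2n}\Big)\le(1-\tfrac14)^{-1/2}<2.$$
The squared $L^2(Q)$ norm of (S.6) is therefore at most $8(2C_2c_0)^\ell$. Because $K\le e^\ell$, we can fix $c_0$ so small that the laws of the data under $\mathsf P_\pm$ are within $1/10$ in total variation.

**Step 4: the two values of $\tau$ are separated.** Let $\bar\tau=n^{-2}\sum h_e(1+e^{-m_e})$, computed before any replacement. Given the types $(t_l,r_l,\sigma_l)$ of the layers, its mean is
$$-pe^{-m_0-\alpha}\epsilon\sinh\epsilon\ \sum_l\sigma_lr_lt_l\prod_{l'\ne l}\{1+r_{l'}t_{l'}(e^{-\alpha}\cosh\epsilon-1)\}.\tag{S.7}$$
The prefactor is of order $\epsilon^2$, and each factor in braces lies in $[1,1+C\epsilon^2]$. By independence of the types,
$$\delta:=-\mathsf E\bar\tau\ge cK\epsilon^2\,\mathsf E(\sigma rt).$$

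Changing one type changes (S.7) by $O(\epsilon^2)$, so its variance is $O(K\epsilon^4)$. Given the types, each summand of $\bar\tau$ has second moment $O(K\epsilon^2)$, and summands sharing neither a row nor a column are independent. The conditional variance of $\bar\tau$ is thus $O(K\epsilon^2/n)$. Drawing the signs $y_e$ adds variance at most $n^{-2}$.

The sum of these three variances is at most $C\ell^4\delta^2/K$. In Design I with $k=2$ the type is deterministic, and the sum is at most $Cp\delta^2$. Suppose that $K/\ell^4$ is large, or that $k=2$ and $p\le p_0$ in Design I. Chebyshev's inequality then gives
$$\mathsf P_+(\tau\le-\delta/2)=\mathsf P_-(\tau\ge\delta/2)\ge0.9.$$
By Step 3, every estimator $\tau'$ has $\mathsf P_+(\tau'\ge0)+\mathsf P_-(\tau'<0)\ge0.9$. Its maximum risk is therefore at least $c\delta$. This conclusion persists if an event of prior probability $o(1)$ is excluded.

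**Step 5: conclusion.** We first check C3 in Design I. Write $\Xi_l=a_lv_l^{\rm T}$, with $a_l\in\{0,\pm1\}^n$ and a sign vector $v_l$. Put $a_0=m_0\mathbf 1+\alpha\sum_l a_l^{\circ2}$. The column space of $M$ lies in the span of $a_0/\|a_0\|$ and the vectors $a_l/\sqrt{nt_l}$. These $k$ vectors have entries of size $O(\ell/\sqrt n)$.

The off-diagonal entries of their Gram matrix have second moments $O(1/n)$. The diagonal entries have mean one and variance at most $\ell^2/n$. Since $k^2/n\le1/d$, the Gram matrix is within $1/2$ of the identity with probability $1-o(1)$. On this event $(P_U)_{ii}\le Ck\ell^2/n\le\mu k/n$. The same argument applies to the row space, which lies in the span of $\mathbf 1,v_1,\dots,v_K$.

Design I gives $\delta\ge ck/(d\ell^2)$. This proves (b) for $k=2$ and for $k$ above a constant. Monotonicity in $k$ covers the values in between.

Parts (a) and (b) give $\mathfrak R_k\ge\mathfrak R_2\ge c/d$, which is (c) for $k\le\log^5n$. For larger $k$, Design II has $K/\ell^4\to\infty$ and $K\ge ck/\log^4n$. It gives $\delta\ge cK/(d\ell)\ge ck/(d\log^5n)$. ∎

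### S5 Proof of Theorem 3

The lower bound is Theorem 2(b). The upper bound rests on the following lemma.

**Lemma S1.** *Let $d\le\sqrt n$ and $1\le L\le\log n$. Let the real pairs $(x_e,z_e)$ be independent. Suppose that each coordinate is bounded by $C/\sqrt d$, has second moment at most $C/n$, and has mean bounded by $C/\lambda$. Write $\bar X,\bar Z$ for the means, and $\widehat F$ for the average of $F(\zeta\circ X,\zeta\circ Z)$ over $n^2$ independent copies of $\zeta$. Then*
$$\mathsf E\big|\widehat F-F(\bar X,\bar Z)+\langle\bar X,\bar Z\rangle\big|\le e^{C'L}.$$

*Proof.* **Exponential bounds.** For complex $A$, both $(\operatorname{Re}A)^\sharp$ and $(\operatorname{Im}A)^\sharp$ are real symmetric. The Lie product formula gives $\|e^{\mathrm itA^\sharp}\|\le e^{|t|\|\operatorname{Im}A\|}$ for real $t$. For a pair $(A,A')$, put
$$\Gamma=\exp(L\|\operatorname{Im}A\|+L\|\operatorname{Im}A'\|).$$

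The matrix $\operatorname{Im}(\zeta\circ X)$ has independent centered entries. By (S.1) and $d\ge\log n$, its norm exceeds $C+t$ with probability at most $e^{-dt^2/C}$. The same holds for $Z$. Since $L\le d$,
$$\mathsf E\Gamma^6\le e^{CL}\tag{S.8}$$
at $(\zeta\circ X,\zeta\circ Z)$. The same argument proves (S.8) at $(\zeta\circ\bar X,\zeta\circ\bar Z)$, also when any fixed set of multipliers is replaced by ones.

**Variance.** Let $\bar F(X,Z)=\mathsf E_\zeta F(\zeta\circ X,\zeta\circ Z)$. As $|F|\le n\Gamma$, we have $\mathsf E|\widehat F-\bar F|^2\le e^{CL}$.

The function $F$ is entire. By (4.3), averaging over $\zeta$ deletes every monomial of total degree at least two in some pair $(x_e,z_e)$. So $\bar F$ is affine in each pair, and $\mathsf E\bar F(X,Z)=\bar F(\bar X,\bar Z)$.

Duhamel's formula states that the derivative of $e^A$ in direction $H$ is $\int_0^1e^{sA}He^{(1-s)A}\,ds$. It bounds the derivative of $F$ in direction $H$, in either argument, by $\Gamma\|H\|_*$. Both gradient matrices thus have operator norm at most $\Gamma$, and $\|\nabla F\|_F^2\le2n\Gamma^2$. Since $\bar F$ is affine in each pair, the Efron–Stein and Jensen inequalities give
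$$\operatorname{Var}\bar F\le\frac Cn\mathsf E\|\nabla\bar F\|_F^2\le\frac{4C}n\mathsf E\|(\nabla F)(\zeta\circ X,\zeta\circ Z)\|_F^2\le e^{C'L}.$$

**Mean.** Put $\Phi(A,A')=F(A,A')-\langle A,A'\rangle$. As $\mathsf E\zeta_e^2=0$, we have $\bar F(\bar X,\bar Z)=\mathsf E\Phi(\zeta\circ\bar X,\zeta\circ\bar Z)$. It remains to compare this with $\Phi(\bar X,\bar Z)$.

Let $A,A'$ be complex matrices with entries $O(1/\lambda)$. We claim that every second derivative of $\Phi$ in a single pair $(a_e,a'_e)$ has modulus at most $CL^2p\,\Gamma^6$.

The rows and columns of $A^\sharp$ have norm $O(\sqrt p)$, and its entries are $O(p)$ because $1/\lambda\le p$. For $|t|\le L$, write
$$N:=e^{\mathrm itA^\sharp}-I=\mathrm iA^\sharp\int_0^te^{\mathrm isA^\sharp}ds=\mathrm itA^\sharp-A^\sharp\Big\{\int_0^t(t-s)e^{\mathrm isA^\sharp}ds\Big\}A^\sharp.$$
Thus $\|N\|\le2\Gamma$, the rows and columns of $N$ have norm $O(L\sqrt p\,\Gamma)$, and its entries are $O(L^2p\,\Gamma)$. The same holds for $A'$. If $U$ is a product of at most three such exponentials, expanding the product gives
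$$\|U-I\|_\infty\le CL^2p\,\Gamma^3,\qquad\|U\|\le\Gamma^3.$$

Let $E$ be the matrix with a one at $e$ and zeros elsewhere. Write the sines as exponentials and apply Duhamel's formula twice. Each second derivative of $F$ in $(a_e,a'_e)$ becomes an integral of terms $\operatorname{tr}(E^\sharp UE^\sharp U')$, with $U,U'$ as above. The integrating measure has bounded total variation and does not depend on $(A,A')$.

Each trace is a sum of four products of entries of $U$ and $U'$. It therefore differs from its value at $A=A'=0$ by at most $CL^2p\,\Gamma^6$. At the origin, the second derivatives of $F$ equal those of $\langle A,A'\rangle$. This proves the claim.

Now replace the multipliers $\zeta_e$ by 1, one at a time, and expand to second order around $\zeta_e=1$. The linear term has mean zero. Along the segment from 1 to $\zeta_e$, the quantity $\Gamma$ changes by at most a constant factor. By the claim and (S.8), each replacement costs at most $C\lambda^{-2}L^2p\,e^{CL}$. There are $n^2$ replacements, and $n^2\lambda^{-2}p=np^2\le1$. ∎

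We now prove the upper bound. Put $\Delta=M-\widetilde M$ and $\gamma=\|\Delta\|_{\max}$. On the event of Lemma 2,
$$\operatorname{rank}(\Delta)\le Ck,\quad\|\Delta\|_F^2\le Ck\lambda^2,\quad\|\Delta\|_*\le Ck\lambda,\quad\gamma\le C/\log^2n.$$
In particular, the derivations of (S.2) and (S.3) apply. Condition on $(W_1,W_2)$, and assume these bounds, (S.3), and $\|W_1+W_2-2\Theta/3\|\le Cp\lambda$. The excluded events have probability $O(n^{-5})$.

Lemma S1 applies conditionally, with
$$\lambda\bar x_e=s_e(\rho_e-1),\qquad\lambda\bar z_e=s_e\rho_e(y_e-b_e).$$
By (2.1), $\|\Delta^{\circ j}\|_*\le\gamma^{j-1}\|\Delta\|_*$. Summing power series gives
$$\big\|(e^{\Delta_e}-1-\Delta_e)_e\big\|_*+\big\|\big((e^{\Delta_e}-1)^2\big)_e\big\|_*\le C\gamma k\lambda.\tag{S.9}$$

**The bias before correction.** With $D$ as in S3,
$$\langle D,J\rangle=\lambda^2\langle\bar X,\bar Z\rangle-\sum_es_e(\rho_e-1)^2(y_e-b_e).$$
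By (S.2), the $e$th term of the sum equals $(e^{\Delta_e}-1)^2G_e+O\{(p+\gamma)\Delta_e^2\}$. Hence (S.3) and (S.9) give
$$d\,\mathsf E(\check\tau-\tau\mid W_1,W_2)=\langle\bar X,\bar Z\rangle+O\{(p+\gamma)k\}.\tag{S.10}$$

**The bias after correction.** Write $\lambda\bar X=\Delta+R_1+R_2$, where $R_{1,e}=e^{\Delta_e}-1-\Delta_e$. By (S.2), $|R_{2,e}|\le C(w_{1,e}+w_{2,e}+p)|\Delta_e|$. Therefore
$$\|R_2\|_F^2\le Cp\|\Delta\|_F^2+C\|W_1+W_2-2\Theta/3\|\,\|\Delta^{\circ2}\|_*\le Cpk\lambda^2.$$

On real symmetric matrices the sine has operator norm at most one. By Duhamel's formula it is 1-Lipschitz in both the nuclear and Frobenius norms. Thus $\sin(L\bar X^\sharp)$ is the sum of three matrices:

- $\sin(L\Delta^\sharp/\lambda)$, which has rank $O(k)$ and hence nuclear norm $O(k)$;
- a matrix of nuclear norm $O(L\gamma k)$, by (S.9);
- a matrix of Frobenius norm $O(L\sqrt{pk})$.

Pair the first two with $\|\sin(L\bar Z^\sharp)\|\le1$, and the third with $\|\sin(L\bar Z^\sharp)\|_F\le L\|\bar Z^\sharp\|_F\le CL\sqrt d$. Since $pd\le1$,
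$$|F(\bar X,\bar Z)|\le C(k/L^2+\gamma k+\sqrt k).\tag{S.11}$$

Combine (S.10), (S.11), Lemma S1 and the bound $C/d$ on the conditional standard deviation of $\check\tau$. The terms $\langle\bar X,\bar Z\rangle$ cancel, leaving
$$d\,\mathsf E|\widehat\tau-\tau|\le C\Big(\frac k{L^2}+\frac k{\log^2n}+pk+\sqrt k+e^{C'L}\Big).$$
Choose $c_1\le\min\{1,1/(2C')\}$. Then $e^{C'L}\le C\sqrt k$, and the right side is at most $Ck/\log^2k$. ∎

### S6 Proof of Theorem 4

Given $(W_1,W_2)$, the matrix $\check Y-Y-D$ has independent centered entries, bounded by $C/p$ and of variance at most $C/p$. By (S.1) and (2.1), it contributes at most $C\lambda/n=C/\sqrt d$ to $\mathsf E\mathcal D$. By (S.4), $D$ contributes at most $Ck/d$. If $\Theta$ is known, the same argument gives the bound $C/\sqrt d$ for $W\circ Y/\Theta$.

Since $\|J\|_{\max}=1$, Theorem 2(c) gives the lower bound $ck/(d\log^5n)$.

For the other lower bound, take $\Theta=pJ$. Split the columns into $q=\lceil d\rceil$ blocks of size at most $2/p$. Let $Y$ be constant on each intersection of a row and a block, with independent uniform signs. Each such cell is entirely unobserved with probability at least $c$. So two independent posterior draws $Y,Y'$ satisfy $\mathsf E\|Y-Y'\|_F^2\ge cn^2$. Also $\|Y-Y'\|_{\max}\le2\sqrt q$. Taking $H=(Y-Y')/(2\sqrt q)$ gives $\mathsf E\mathcal D(Y,Y')\ge c/\sqrt d$. By the triangle inequality, the Bayes risk of any estimator is at least half of this. ∎
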